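# Sensor Capacity Determines the Doubly Exponential Cost of Planning in Finite Horizon Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For two agents with $|O|$ observations each, the known general methods for Decentralized Partially Observable Markov Decision Processes (DEC-POMDPs) of horizon $T$ have worst-case running times exponential in $|O|^T$. In this paper, we show that once a small loss of value is allowed, the number of observations is replaced by an information-theoretic capacity. For agents that observe a signal $x$ through independent noisy channels, this capacity is

$$\kappa=\max_{\text{law of }x}\ \min\{H(o_1),\ H(o_2),\ I(x;o_1)+I(x;o_2)\}.$$

For every $\delta>0$, we give a sequence-form Mixed Integer Linear Program (MILP) with at most $2^{(\kappa+\delta)T}$ 0-1 variables whose loss of value is exponentially small in $T$, whatever the dynamics and rewards. Planning thus takes time $\exp(2^{(\kappa+\delta)T})$, up to a polynomial in the size of the model. Conversely, for *every* such sensor with no public component, time $\exp(2^{(\kappa-\delta)T})$ is impossible under the Exponential Time Hypothesis, even at inverse polynomial accuracy. Under a scaled-up hypothesis, this remains true for models of size polynomial in $T$.

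For binary symmetric sensors, noise lowers the exponent exactly when the error rate exceeds a threshold of about 11%. We also determine the exponent when actions cannot influence observations, and give upper bounds for correlated noise and any fixed number of agents.

## 1. Introduction

A DEC-POMDP describes a team of agents that share a reward but act on private observations. Planning in this model is doubly exponential in the horizon (see Section 1.1). We ask which feature of a problem sets the rate of this growth (see Section 1.2), and we answer with matching upper and lower bounds (see Section 1.3).

### 1.1 Context

Finite horizon DEC-POMDPs are NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), and they remain hard to approximate (Rabinovich, Goldman, & Rosenschein, 2003). They have been solved by dynamic programming (Hansen, Bernstein, & Zilberstein, 2004), by forward search (Oliehoek, Spaan, & Vlassis, 2008) and by mathematical programming. The last approach is due to Aras and Dutech (2010). Starting from the sequence form of Koller, Megiddo, and von Stengel (1994), they obtain MILPs with a 0-1 variable for every terminal history of every agent.

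Later solvers reach much longer horizons on benchmarks (Dibangoye, Amato, Buffet, & Charpillet, 2016; Koops, Jansen, Junges, & Simão, 2023). Better guarantees are also known when agents share information (Liu & Zhang, 2023). For arbitrary dynamics without sharing, however, we know of no earlier guarantee, exact or approximate, that improves the base $|O|$ in the bound $\exp(|O|^{T+o(T)})$. This bound is already met by enumerating the policies of one agent and computing best responses.

### 1.2 Motivations

Aras and Dutech asked how far the sequence form can support approximate algorithms. They also noticed that the running time of their programs is sometimes poorly predicted by the numbers of actions and observations, and they hoped for a taxonomy of DEC-POMDPs.

NEXP-completeness does not settle these matters. It does not distinguish $\exp(2^T)$ from $\exp(1.01^T)$, and it says nothing about agents equipped with a given noisy sensor. We therefore fix the sensor, leave the dynamics and rewards arbitrary, and ask how many histories really need an integer variable.

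### 1.3 Contributions

Our main contribution is the exact answer, $2^{\kappa T}$ up to lower-order terms in the exponent, for two agents with independent noise and no public signal.

The **upper bound** (Theorem 3.1) is a MILP in which integrality is imposed only on frequent histories and on a random sample of the others. The technique is the exhaustive sampling of Arora, Karger, and Karpinski (1999). The closest earlier results concern one-shot problems: free games (Aaronson, Impagliazzo, & Moshkovitz, 2014) and constraint problems of intermediate density (Fotakis, Lampis, & Paschos, 2016), whose estimation constraints we adapt. Sampling at the rate of a mutual information goes back to Wyner (1975). What is new here is that the agents act on each other's observations, so the relevant density depends on the unknown policies and must be bounded for all of them.

The **lower bound** (Theorem 4.1) makes the agents generate common randomness at rate $\kappa$ and uses it to address a probabilistically checkable proof (PCP). It combines the scoring rule of Brier (1950), known short PCPs, and a coding scheme in the tradition of Ahlswede and Csiszár (1998). That scheme recycles channel noise, as do Venkatesan and Anantharam (1998), and broadcasts to receivers with side information, as does Tuncel (2006).

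Finally, we measure the **cost of signalling** (Theorem 5.1). If actions cannot influence observations, the exponent drops to $\max\min\{I(x;o_1),I(x;o_2)\}$.

### 1.4 Overview of this Article

Section 2 defines the model and the capacity. Section 3 derives the programs, and Section 4 proves the lower bound. Section 5 treats problems without signalling. Section 6 discusses the results and their limits, and Section 7 concludes.

## 2. DEC-POMDPs and their Sensors

This section separates the sensor of a DEC-POMDP from its dynamics and recalls the sequence form. There are two agents unless stated otherwise, and $\log$ is in base 2.

### 2.1 Formal Definition

A **sensor** consists of a finite set $X$ of *signals*, finite sets $O_1,O_2$ of *observations*, and rational probabilities $G(o_1,o_2|x)$.

A **DEC-POMDP** $\mathcal D$ with sensor $G$ has finite sets of states $S$ and actions $A_1,A_2$, an initial distribution, a transition function, a reward function, a horizon $T$ and a map $\xi:S\to X$. In each period $t=1,\dots,T$:

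1. The state $s_t$ emits the signal $x_t=\xi(s_t)$, and a joint observation is drawn from $G(\cdot|x_t)$.
2. Each agent chooses an action from its own observations and past actions.
3. The state and the joint action determine the reward and the law of $s_{t+1}$.

The usual definition lets observations depend on the previous joint action and starts with an action. It reduces to ours by storing that joint action in the state and emitting a fixed signal in period 1. Ours reduces to it by adding an idle first period.

Rewards are scaled so that the total reward of every trajectory lies in $[0,1]$. The optimal expected total reward $V^*$ is attained by a pure joint policy. We write $|\mathcal D|$ for the length of the explicit rational description of $\mathcal D$. In asymptotic statements, the sensor and the action sets are fixed.

Suppose that two observations $o,o'$ of agent 1 have proportional functions $G(o,\cdot|\cdot)$ and $G(o',\cdot|\cdot)$. Telling them apart amounts to tossing a private coin, so they can be merged without changing $V^*$. We assume throughout that this has been done for both agents, and that impossible observations have been deleted.

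### 2.2 Sequence Form

A history of agent $i$ is a sequence of observation-action pairs. The set $\mathcal E_i$ of **terminal histories** consists of the pairs $h_i=(\mathbf o_i,\mathbf a_i)\in O_i^T\times A_i^T$. A policy in sequence form is a solution of the **policy constraints**

$$p_i(\varnothing)=1,\qquad \sum_{a\in A_i}p_i(h.o.a)=p_i(h),\qquad p_i\ge0, \tag{1}$$

where $h$ ranges over non-terminal histories and $o$ over $O_i$. These constraints imply

$$\sum_{\mathbf a_i}p_i(\mathbf o_i,\mathbf a_i)=1\qquad\text{for every }\mathbf o_i. \tag{2}$$

Let $h=(h_1,h_2)=(\mathbf o,\mathbf a)$ be a terminal joint history. Let $P_{\mathbf a}(\mathbf x)$ be the probability of the signal sequence $\mathbf x$ when the actions are fixed to $\mathbf a$, and let $G^T(\mathbf o|\mathbf x)=\prod_tG(o_t|x_t)$. Under a joint policy $p$, the pair $(\mathbf x,h)$ has probability

$$P_{\mathbf a}(\mathbf x)\,G^T(\mathbf o|\mathbf x)\,p_1(h_1)\,p_2(h_2). \tag{3}$$

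Put $\Psi(h)=\sum_{\mathbf x}P_{\mathbf a}(\mathbf x)G^T(\mathbf o|\mathbf x)$, and let $\mathcal R(h)$ be $\Psi(h)$ times the expected total reward given $h$. Then $0\le\mathcal R\le\Psi$, and the value of $p$ is

$$V(p)=\sum_h\mathcal R(h)\,p_1(h_1)\,p_2(h_2).$$

Each $\Psi(h)$ and $\mathcal R(h)$ is computable by forward recursion in time polynomial in $|\mathcal D|$ and $T$.

### 2.3 Capacity of a Sensor

For a distribution $\mu$ on $X$, draw $x$ from $\mu$ and $(o_1,o_2)$ from $G(\cdot|x)$. Define

$$H_i(\mu)=H(o_i),\qquad I_i(\mu)=I(x;o_i),\qquad J(\mu)=H(o_1)+H(o_2)-H(o_1,o_2|x).$$

The **capacity** of the sensor is

$$\kappa=\max_\mu\ \min\{H_1(\mu),H_2(\mu),J(\mu)\}. \tag{4}$$

The sensor is **independent** if $G(o_1,o_2|x)=W_1(o_1|x)W_2(o_2|x)$. In that case $J=I_1+I_2$.

Let $\Gamma$ be the bipartite graph that joins $o_1$ to $o_2$ when $G(o_1,o_2|x)>0$ for some $x$. Both agents always know which component of $\Gamma$ has occurred, so this component is a public signal. The sensor is **connected** if $\Gamma$ is connected. Every sensor with positive probabilities is connected.

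**Example** In the decentralized Tiger problem, listening agents hear the correct side independently with probability 0.85, and otherwise the observations are uniform. With $h_2$ the binary entropy, $\kappa=2(1-h_2(0.15))\approx0.780$.

## 3. From Information-Theoretical Considerations to Mathematical Programming

This section shows that almost all the value of a joint policy comes from two kinds of joint histories. Each kind can be handled with few integer variables. The sensor is arbitrary.

### 3.1 Three Kinds of Joint Histories

Fix positive probability distributions $q_i$ on $O_i^T$ and a number $K\ge1$. A sequence $\mathbf o_i$ is *frequent* if $q_i(\mathbf o_i)\ge1/K$, so each agent has at most $K$ frequent sequences. A terminal joint history $h$ is:

- **frequent** if $\mathbf o_1$ or $\mathbf o_2$ is frequent;
- **diffuse** if it is not frequent and $\Psi(h)\le Kq_1(\mathbf o_1)q_2(\mathbf o_2)$;
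- **exceptional** otherwise.

The *type* of a sequence is its empirical distribution. The **universal distribution** on $O_i^T$ draws a type uniformly, and then a sequence of that type uniformly. There are at most $(T+1)^{|O_i|}$ types, and a type $\tau$ has at most $2^{TH(\tau)}$ sequences. The universal distribution therefore satisfies

$$\log\frac1{q_i(\mathbf o_i)}\le T\,H(\text{type of }\mathbf o_i)+|O_i|\log(T+1). \tag{5}$$

**Lemma 3.1.** *For every $\delta>0$ there is $\beta>0$ such that the following holds for large $T$. Let $q_1,q_2$ be universal and $K\ge2^{(\kappa+\delta)T}$. In every DEC-POMDP with sensor $G$, every joint policy generates an exceptional history with probability at most $2^{-\beta T}$.*

*Proof:* Let $\mu$ be the random type of the signal sequence. For each signal $x$ and joint observation $o$, the partial sums of

$$\mathbf 1[x_t=x]\,\big(\mathbf 1[o_t=o]-G(o|x)\big)$$

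form a martingale with increments in $[-1,1]$. Fix $\theta>0$. By Azuma's inequality, except with probability $2^{-\Omega(T)}$, the frequency of every pair $(x,o)$ is within $\theta$ of $\mu(x)G(o|x)$. Choose $\theta$ small in terms of $G$ and $\delta$. By (5) and the uniform continuity of entropy, we then have for large $T$

$$\log\frac1{q_i(\mathbf o_i)}\le T\Big(H_i(\mu)+\frac\delta4\Big),\qquad \log G^T(\mathbf o|\mathbf x)\le T\Big(\frac\delta4-H_\mu(o_1,o_2|x)\Big). \tag{6}$$

Next, (3) and $\sum_{\mathbf x}P_{\mathbf a}(\mathbf x)=1$ give

$$\mathbb E\left[\frac{\Psi(h)}{G^T(\mathbf o|\mathbf x)}\right]\le\sum_h\Psi(h)p_1(h_1)p_2(h_2)=1.$$

By Markov's inequality, $\Psi(h)\le2^{\delta T/4}G^T(\mathbf o|\mathbf x)$ except with probability $2^{-\delta T/4}$.

When all these inequalities hold, the three numbers

$$\frac1{q_1(\mathbf o_1)},\qquad\frac1{q_2(\mathbf o_2)},\qquad\frac{\Psi(h)}{q_1(\mathbf o_1)q_2(\mathbf o_2)}$$

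are at most $2^{(H_1(\mu)+\delta)T}$, $2^{(H_2(\mu)+\delta)T}$ and $2^{(J(\mu)+\delta)T}$ respectively. By (4), one of them is at most $K$, so $h$ is not exceptional. □

### 3.2 Program for Two Agents

Fix $\varepsilon\in(0,1)$. Draw $M=\lceil3K\varepsilon^{-2}\ln(4|\mathcal E_2|)\rceil$ independent sequences from $q_1$, and put

$$\omega(\mathbf o_1)=\frac{\text{number of draws equal to }\mathbf o_1}{M\,q_1(\mathbf o_1)}.$$

The **anchors** of agent 1 are its frequent sequences and the sampled ones. The anchors of agent 2 are its frequent sequences. For $h_2\in\mathcal E_2$, define two linear functions of $p_1$:

$$c(h_2)=\sum_{h_1:\ h\text{ diffuse}}\mathcal R(h)\,p_1(h_1),\qquad \hat c(h_2)=\sum_{h_1:\ h\text{ diffuse}}\omega(\mathbf o_1)\,\mathcal R(h)\,p_1(h_1).$$

Finally, let $\hat{\mathcal R}(h)$ equal $\mathcal R(h)$ if $h$ is frequent, $(1-\varepsilon)\omega(\mathbf o_1)\mathcal R(h)$ if $h$ is diffuse, and 0 otherwise. The program is given in Table 1.

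---

Variables: $p_1,p_2$; $z(h)$ for each terminal joint history; $y_i(\mathbf o,t,a)$ for each anchor $\mathbf o$ of agent $i$, each $t\le T$ and each $a\in A_i$.

$$\text{Maximize}\quad\sum_h\hat{\mathcal R}(h)z(h)-\varepsilon$$

subject to the policy constraints (1) and:

$$\sum_{a}y_i(\mathbf o,t,a)=1,\qquad y_i(\mathbf o,t,a)\in\{0,1\} \tag{7}$$

$$p_i(\mathbf o,\mathbf a)\le y_i(\mathbf o,t,a_t)\qquad\text{for all anchors }\mathbf o,\text{ all }\mathbf a\in A_i^T,\ t\le T \tag{8}$$

$$0\le z(h)\le p_i(h_i)\qquad\text{for all }h\text{ and }i=1,2 \tag{9}$$

$$(1-\varepsilon)\,\hat c(h_2)\le c(h_2)+\varepsilon\,q_2(\mathbf o_2)\qquad\text{for all }h_2\in\mathcal E_2 \tag{10}$$

Table 1: **Sampled MILP**. Only the anchors carry 0-1 variables. Constraints (10) prevent agent 1 from doing much better on the sample than it does in reality.

---

**Lemma 3.2.** *Every feasible solution of the Sampled MILP has objective at most $V(p)$.*

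*Proof:* By (2), (7) and (8), $p_i(\mathbf o,\mathbf a)\in\{0,1\}$ whenever $\mathbf o$ is an anchor. If $\hat{\mathcal R}(h)>0$, then $\mathbf o_1$ or $\mathbf o_2$ is an anchor, so (9) gives $z(h)\le p_1(h_1)p_2(h_2)$.

Let $V_F$ and $V_D$ be the contributions of frequent and diffuse histories to $V(p)$. Then $V_D=\sum_{h_2}p_2(h_2)c(h_2)$, and $\sum_{h_2}p_2(h_2)q_2(\mathbf o_2)=1$ by (2). Using (10), the objective is at most

$$V_F+(1-\varepsilon)\sum_{h_2}p_2(h_2)\hat c(h_2)-\varepsilon\ \le\ V_F+V_D\ \le\ V(p).\qquad\square$$

**Lemma 3.3.** *Suppose that an optimal pure joint policy generates an exceptional history with probability at most $\varepsilon$. Then, with probability at least $1/2$ over the sample, the Sampled MILP has a solution with objective at least $V^*-5\varepsilon$.*

*Proof:* Let $p$ be this policy. Fix $h_2$, and write $c,\hat c,q$ for $c(h_2),\hat c(h_2),q_2(\mathbf o_2)$. By the definition of diffuse histories, $\hat c$ is the average of $M$ independent variables in $[0,Kq]$ with mean $c$. Their variance is thus at most $Kqc$. Bernstein's inequality gives

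$$\Pr\big[|\hat c-c|>\varepsilon(c+q)\big]\le2\exp\left(-\frac{M\varepsilon^2(c+q)^2}{3Kq(c+q)}\right)\le2e^{-M\varepsilon^2/(3K)}\le\frac1{2|\mathcal E_2|}.$$

So, with probability at least $1/2$, we have $|\hat c-c|\le\varepsilon(c+q)$ for every $h_2$. This implies (10).

Let $y$ record the actions of $p$ on the anchors, and let $z(h)=p_1(h_1)p_2(h_2)$. This solution is feasible, and its objective is at least

$$V_F+(1-\varepsilon)\big((1-\varepsilon)V_D-\varepsilon\big)-\varepsilon\ \ge\ V_F+V_D-4\varepsilon.$$

Since $\mathcal R\le\Psi$, exceptional histories contribute at most $\varepsilon$ to $V^*$. □

### 3.3 Program for More Agents

For a fixed number $n$ of agents, let

$$J^*=\max_\mu\Big[\sum_iH(o_i)-H(o_1,\dots,o_n|x)\Big].$$

For independent sensors, $J^*$ is at most the sum of the Shannon capacities of the agents' channels. Now call $h$ diffuse if $\Psi(h)\le K\prod_iq_i(\mathbf o_i)$. For universal $q_i$ and $K\ge2^{(J^*+\delta)T}$, the proof of Lemma 3.1 shows that the other histories have exponentially small probability.

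Draw $M=\lceil3K\varepsilon^{-2}\ln(4n\prod_i|\mathcal E_i|)\rceil$ anchors from $q_i$ for each agent $i<n$, and define weights $\omega_i$ as before. For each tuple $h_{>i}$ of terminal histories of the later agents, put

$$c_i(h_{>i})=\sum_{h_1,\dots,h_i:\ h\text{ diffuse}}\mathcal R(h)\,p_i(h_i)\prod_{j<i}\omega_j(\mathbf o_j)p_j(h_j).$$

Let $\hat c_i$ be the same sum with the extra factor $\omega_i(\mathbf o_i)$, and let $q_{>i}=\prod_{j>i}q_j(\mathbf o_j)$. For $0\le i<n$, put

$$U_i=\sum_{h\text{ diffuse}}\mathcal R(h)\prod_{j\le i}\omega_j(\mathbf o_j)\prod_{j\le n}p_j(h_j).$$

The program maximizes $(1-\varepsilon)^{n-1}U_{n-1}-(n-1)\varepsilon$ subject to (1), (7), (8) and

$$(1-\varepsilon)\hat c_i\le c_i+\varepsilon q_{>i}\qquad\text{for all }i<n\text{ and all }h_{>i}. \tag{11}$$

In each product of policy weights that occurs in this program, all factors but one are 0 or 1. Such a product of $k$ factors is the unique $z\ge0$ that is at most each factor and at least their sum minus $k-1$. The program is therefore a MILP.

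**Lemma 3.4.** *Every feasible solution of this program has objective at most $V(p)$. If an optimal pure joint policy generates a diffuse history with probability at least $1-\varepsilon$, then the optimum is at least $V^*-4n\varepsilon$ with probability at least $1/2$.*

*Proof:* Multiplying (11) by $\prod_{j>i}p_j(h_j)$ and summing gives $(1-\varepsilon)U_i\le U_{i-1}+\varepsilon$. The objective is thus at most $U_0\le V(p)$.

Now take the optimal pure policy, and condition on the samples of the agents $j<i$. Since $\sum_{h_j}q_j\omega_jp_j=1$, the quantity $\hat c_i$ is an average of $M$ independent variables in $[0,Kq_{>i}]$ with mean $c_i$. As in Lemma 3.3, all the inequalities $|\hat c_i-c_i|\le\varepsilon(c_i+q_{>i})$ hold with probability at least $1/2$. They imply (11) and $U_i\ge(1-\varepsilon)U_{i-1}-\varepsilon$. The objective is then at least $U_0-4(n-1)\varepsilon$, and $U_0\ge V^*-\varepsilon$. □

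### 3.4 Summary

The programs have $2^{O(T)}$ continuous variables and constraints, but only $O(T^2K/\varepsilon^2)$ 0-1 variables.

**Theorem 3.1.** *For every sensor and every $\delta>0$ there is $\beta>0$ such that the following holds for large $T$. In every two-agent DEC-POMDP with this sensor, a MILP with at most $2^{(\kappa+\delta)T}$ 0-1 variables gives, with probability at least $1/2$, a joint policy and a lower bound on its value that is at least $V^*-2^{-\beta T}$. Both can be computed deterministically in time*

$$\exp\big(2^{(\kappa+\delta)T}\big)\cdot\mathrm{poly}(|\mathcal D|).$$

*The same holds for any fixed number of agents with $J^*$ in place of $\kappa$.*

*Proof:* Apply Lemma 3.1 with $\delta/2$, and let $\beta_0$ be its constant. Take $0<\beta<\min\{\beta_0,\delta/8\}$ and $\varepsilon=2^{-\lceil\beta T\rceil}/(4n)$. Lemmas 3.2–3.4 give the accuracy, and the number of 0-1 variables is $O(T^22^{(\kappa+3\delta/4)T})$, with $J^*$ in place of $\kappa$ for the program of Section 3.3.

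For the deterministic algorithm, enumerate all $2^{O(TM)}$ samples and all values of the 0-1 variables. Solve each remaining linear program and keep the best solution. Its objective is a valid lower bound by Lemmas 3.2 and 3.4. □

## 4. From Coding Considerations to a Matching Lower Bound

This section shows that $\kappa$ cannot be lowered. We fix an independent and connected sensor with $\kappa>0$, so that $|O_1|,|O_2|\ge2$. We take $A_i=O_i$.

### 4.1 Making the Agents Report their Observations

The state of a DEC-POMDP has no access to the observations. We first remove this restriction.

A **referee** of length $N$ is a randomized finite-state machine. In each period, it emits a signal determined by its state, reads the resulting joint observation, and changes state. After $N$ periods, each agent gives an *answer* from a fixed finite set $\Lambda$, as a function of its own observations. The referee then pays an amount in $[0,1]$ that depends on its state and on the answers. Its *value* is the largest expected payment that the agents can obtain.

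**Lemma 4.1.** *There are rational constants $\sigma$ and $\lambda>0$, depending only on the sensor, with the following property. A referee of length $N$ and value $v$ can be turned, in time polynomial in $N$ and in its description, into a DEC-POMDP with sensor $G$, horizon $N+O(1)$ and*

$$V^*=\frac{N\sigma+\lambda v}{N+1}.$$

*Proof:* Let $\pi_i(o)\in\mathbb R^X$ be the posterior of a uniform signal given the observation $o$ of agent $i$. These vectors are distinct, because proportional observations have been merged. Let $g>0$ be the minimum of $\frac12\|\pi_i(o)-\pi_i(a)\|^2$ over $i$ and $a\ne o$.

With $e_x$ the unit vector of $x$, define the score

$$\mathrm{sc}_i(x,a)=1-\tfrac12\|e_x-\pi_i(a)\|^2\in[0,1].$$

For a uniform signal, reporting $a$ after observing $o$ lowers the expected score by exactly $\frac12\|\pi_i(o)-\pi_i(a)\|^2$. Let $\sigma$ be the expectation of $(\mathrm{sc}_1+\mathrm{sc}_2)/2$ under truthful reports, and let $\lambda=g/(2|X|)$.

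The DEC-POMDP secretly draws a mode uniformly from $\{0,\dots,N\}$. It runs the referee, feeding it the joint *actions* in place of the joint observations.

- In mode $t\ge1$, the signal of period $t$ is replaced by a fresh uniform signal. The only reward is $(\mathrm{sc}_1+\mathrm{sc}_2)/2$ for the actions of that period. Later signals are fixed.
- In mode 0, the referee runs to the end. The agents then spell their answers during $\lceil\log|\Lambda|\rceil$ periods with a fixed signal. The only reward is $\lambda$ times the payment.

Agents that echo their observations and answer optimally obtain the stated value.

Conversely, fix a pure joint policy. Call an action in the first $N$ periods a *lie* if it differs from the current observation. Let $L_t$ be the probability that, in mode 0, the first lie of either agent occurs in period $t$. Mode 0 agrees with the true referee until a lie occurs, and the observations after period $N$ are independent of the past. So mode 0 earns at most $\lambda(v+\sum_tL_t)$.

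Mode $t$ agrees with mode 0 before period $t$, and with probability $1/|X|$ it also emits the same signal in period $t$. It therefore sees a lie in period $t$ with probability at least $L_t/|X|$. Its signal in that period is independent of the past, so it earns at most $\sigma-gL_t/(2|X|)=\sigma-\lambda L_t$. Averaging over the modes completes the proof. □

### 4.2 Common Randomness at Rate $\kappa$

A referee can forward the noise of each agent to the other. One broadcast serves both, since each agent already knows its own noise.

**Lemma 4.2.** *Let $\rho\in(0,\kappa)$ be rational. There is $\gamma>0$ such that, for all large $b$, there are a signalling procedure for the referee, of length $\ell=b/\rho-O(1)\le b/\rho$ and with $2^{O(b)}$ states, and maps $d_i:O_i^\ell\to\{0,1\}^b$ satisfying*

$$\Pr[d_1=d_2=u]\ge(1-2^{-\gamma b})\,2^{-b}\qquad\text{for every }u\in\{0,1\}^b.$$

*They can be found in time $\exp(2^{O(b)})$.*

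*Proof:* Let $\mu$ attain (4). Put

$$\rho_1^*=\max\{0,\kappa-I_1\},\qquad\rho_2^*=\max\{0,\kappa-I_2\},\qquad\rho_0^*=\kappa-\rho_1^*-\rho_2^*.$$

Since $\kappa\le I_1+I_2$, we have $\rho_0^*\ge0$. Since $\kappa\le H_i$, we also have

$$\rho_i^*\le H(o_i|x)\quad(i=1,2),\qquad\rho_0^*+\rho_2^*\le I_1,\qquad\rho_0^*+\rho_1^*\le I_2. \tag{12}$$

Lower each nonzero $\rho_j^*$ slightly to a rational $\rho_j$, and keep the others at 0. Each inequality in (12) then becomes strict unless its left side is 0. Make these choices, and choose an integer $B$, so that $(1-1/B)(\rho_0+\rho_1+\rho_2)>\rho$. Let $m=\lfloor b/(\rho B)\rfloor$, $\ell=Bm$ and $M_j=\lfloor2^{\rho_jm}\rfloor$.

We use a simple packing fact twice. If items are placed one by one in the currently lightest bin, then the loads never differ by more than the largest item.

For $\mathbf x\in X^m$, call $\mathbf o\in O_i^m$ *light* if $W_i^m(\mathbf o|\mathbf x)\le1/M_i$. For each $\mathbf x$, pack the light strings into $M_i$ bins, each of probability at most $2/M_i$.

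The procedure has $B$ rounds of $m$ periods. The message of round $s$ is $(f_s,n_{1,s-1},n_{2,s-1})$. Here $f_s$ is a fresh uniform element of $\{1,\dots,M_0\}$, and $n_{i,s-1}$ is the bin of the string that agent $i$ observed in the previous round. We set $n_{i,s-1}=1$ if $s=1$ or if that string was not light. The referee emits the codeword of this message in the codebook of round $s$.

Draw all codewords of all rounds independently from $\mu^m$. The message of a round is then independent of that round's codebook. Say that a round *fails* if one of the following occurs.

- An observed string is not light. By (12) and Hoeffding's inequality, this has probability $2^{-\Omega(m)}$. It is impossible for an agent with $\rho_i=0$.
- An agent $i$, given the true $n_{i,s-1}$, decodes the message wrongly by maximum likelihood. Agent 1 chooses among $M_0M_2$ codewords and agent 2 among $M_0M_1$. By (12), each has either a single candidate or a random code of rate below its mutual information. The error probability is then $2^{-\Omega(m)}$ (Gallager, 1968, Chapter 5).

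Fix codebooks for which the probability of any failure is $2^{-\Omega(m)}$. Exhaustive search finds them in the stated time. If no round fails, both agents learn all messages by induction: the message gives the codeword, and the codeword and the observed string give the next bin.

The sensor is independent. So the probability of any given sequence of messages, jointly with the absence of failure, is at most

$$M_0^{-B}\big(4/(M_1M_2)\big)^{B-1}\le2^{-(1+\gamma')b}$$

for some $\gamma'>0$ and all large $b$. Pack the sequences of messages, weighted by these probabilities, into $2^b$ bins. Every bin has load at least $(1-2^{-\Omega(b)})2^{-b}$. Let $d_i$ return the bin of the sequence decoded by agent $i$. □

### 4.3 Constraint Systems on the Cube

A **cube system** of dimension $r$ has unknown tables $F:\{0,1\}^r\to\Lambda$ and a list of rules. A rule $(F,F',v,\varphi)$, where $v$ has at most one nonzero coordinate, demands for every $w\in\{0,1\}^r$ that

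$$\varphi\big(w,\ F(w),\ F'(w\oplus v)\big)=1.$$

The system is **local** if each $\varphi$ reads at most one coordinate of its first argument. Its **defect** is the least fraction of pairs (rule, $w$) that are violated, over all ways of filling the tables.

**Lemma 4.3.** *There are polynomial-time reductions to cube systems with $\mathrm{poly}(r)$ rules, with defect 0 on positive instances and at least $r^{-O(1)}$ on negative instances:*

*(a) from 3-SAT with $m$ clauses, with $r=\log m+O(\log\log m)$;*

*(b) from any language in $\mathrm{NTIME}(2^n)$, with $r=n+O(\log n)$ and a local system.*

*Proof:* See Appendix A, where this is derived from known PCPs. □

### 4.4 Checking a Cube System through the Sensor

Lemma 4.2 gives both agents the same random address $w$. To check a rule, the referee must give them neighbouring addresses without letting them know which check is being made. It does so by altering one short block of the address. The block is short enough for the referee to rely on the desired observations occurring by chance.

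**Lemma 4.4.** *Let $\rho\in(0,\kappa)$ be rational and $D=2|O_1|$. From a cube system with $\mathrm{poly}(r)$ rules, one can compute in time $2^{\mathrm{poly}(r)}$ a number $Z\ge r^{-O(1)}$ and a referee of length $N=\Theta(r)$, with $N\le r/\rho+O(\log r)$, such that:*

- *its value is $Z$ if the defect is 0, and at most $Z(1-\Delta/D)$ if the defect is $\Delta$;*
- *its description has length $2^{O(r)}$, and length $\mathrm{poly}(r)$ if the system is local.*

*Proof:* We first define a random test, and then build a referee that performs it.

**Blocks.** Take $b=\Theta(\log r)$ with $2^{-\gamma b}\le\eta$, where $\eta=1/(2r)$. After adding fewer than $b$ dummy coordinates, split each address into $k=\lceil r/b\rceil$ blocks, $w=(w^1,\dots,w^k)$.

A referee that runs the procedure of Lemma 4.2 can compute $d_1$ and $d_2$. If $d_1=d_2=u$, let it *accept the run with value $u$* with a probability chosen so that this event has overall probability exactly $(1-\eta)2^{-b}$. Let $\nu_u$ be the law of the pair of observed strings given this event.

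**Tags.** Since $\Gamma$ is connected and $|O_1|\ge2$, some observation of agent 2 has two neighbours. So agent 1 can see an arbitrary bit while agent 2 sees a constant, and the same holds with the roles exchanged. Any two strings of $O(\log r)$ bits, called *tags*, can thus be spelled by $O(\log r)$ edges of $\Gamma$, in such a way that what each agent sees depends only on its own tag.

A tag names a table. It may also carry an *override* $(j,u)$, meaning that block $j$ is to be read as $u$. A **question** to an agent is an observation sequence made of a tag followed by $k$ strings of length $\ell$.

**The test.** A *dictionary* consists of independent pairs $(y_1(j,u),y_2(j,u))$ of law $\nu_u$, one for each block $j$ and value $u$. Given a dictionary, let $Q(F,w)$ be the question to agent 1 with tag $F$, no override, and strings $y_1(j,w^j)$.

Consider a rule $(F,F',v,\varphi)$ and an address $w$, and let $w'=w\oplus v$. Let $j$ be the block containing the nonzero coordinate of $v$, or $j=1$ if $v=0$.

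Any two vertices of $O_1$ are joined in $\Gamma$ by a walk of length exactly $D$, since a shorter walk can be padded by going back and forth. Fix one such walk for each pair. Applied coordinate by coordinate, these walks give strings $\zeta_0,\dots,\zeta_D$, alternately over $O_1$ and $O_2$, with $\zeta_0=y_1(j,w^j)$ and $\zeta_D=y_1(j,w'^j)$.

Define a chain of questions by $Q_0=Q(F,w)$ and $Q_D=Q(F',w')$. For $0<s<D$, the question $Q_s$ goes to agent $i=1$ if $s$ is even, and to agent $i=2$ otherwise. It has tag $F'$ with override $(j,w'^j)$. It carries $\zeta_s$ in block $j$, and $y_i(j',w^{j'})$ in every other block $j'$.

The test draws a dictionary and, uniformly, a rule, an address $w$ and an index $s\in\{1,\dots,D\}$. It asks $Q_{s-1}$ and $Q_s$, which go to different agents. If $s=1$, it checks that the two answers satisfy $\varphi(w,\cdot,\cdot)$. Otherwise it checks that they are equal.

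**Analysis of the test.** Suppose that some tables satisfy all rules. Let agent $i$ decode every block with $d_i$, apply the override if there is one, and answer with the entry of the named table. The answer to $Q_0$ is then $F(w)$, and the answers to $Q_1,\dots,Q_D$ are all $F'(w')$. The test always passes.

Conversely, fix any answering functions and any dictionary. Define $F(w)$ to be the answer of agent 1 to $Q(F,w)$. If these tables violate a rule at $w$, then one of the $D$ checks of the corresponding chain fails. So the test fails with probability at least $\Delta/D$ for every dictionary, and hence also on average.

**The referee.** The referee never stores a dictionary. It draws the rule, the index $s$, the value $w^j$ and the strings $\zeta_0,\zeta_D$, with their joint law in the test. There are $\mathrm{poly}(r)$ possible outcomes. They determine a target joint observation, which is an edge of $\Gamma$, for each period of the tags and of block $j$. There are $n_0=O(\log r)$ such periods.

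In these periods, the referee emits a uniform signal. Let $\bar G$ be the resulting law of the joint observation, and let $g_0$ be its least positive value. The period *succeeds* if its target $o$ is observed and an independent coin of bias $g_0/\bar G(o)$ comes up heads. This has probability exactly $g_0$.

In each other block, the referee runs Lemma 4.2 afresh. The block succeeds if the run is accepted, and the accepted value becomes that block of $w$. The referee pays 1 if everything succeeded and the answers pass the check, and 0 otherwise.

Everything succeeds with probability $Z=g_0^{n_0}(1-\eta)^{k-1}\ge r^{-O(1)}$, whatever the initial draws. Given success, the values of the other blocks are independent and uniform, and their strings have the laws $\nu_u$. The observations and the check are therefore distributed exactly as in the test. So the value of the referee is $Z$ times the best probability of passing the test.

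The length is $k\ell+O(\log r)$. The referee remembers the period, its initial draws, the current block, a success flag and the coordinates of $w$ that $\varphi$ reads. This takes $\mathrm{poly}(r)$ states for a local system, and $2^r\mathrm{poly}(r)$ in general. All probabilities are rationals of $\mathrm{poly}(r)$ bits. □

### 4.5 Summary

The reductions above are unconditional. To draw conclusions about running time, we use two hypotheses.

- **ETH** (Impagliazzo, Paturi, & Zane, 2001): 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$.
- **Scaled ETH**: for every $\delta'>0$, some language in $\mathrm{NTIME}(2^n)$ cannot be decided in time $\exp(2^{(1-\delta')n})$. This is a less standard, quantitative form of $\mathrm{NEXP}\ne\mathrm{EXP}$.

**Theorem 4.1.** *Let $G$ be any independent and connected sensor, let $A_i=O_i$, and let $0<\delta<\kappa$. Under ETH, there is a constant $c$ such that no algorithm approximates $V^*$ within $T^{-c}$, for all DEC-POMDPs with sensor $G$, in time*

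$$\exp\big(2^{(\kappa-\delta)T}\big)\cdot\mathrm{poly}(|\mathcal D|).$$

*Under Scaled ETH, the same holds even for the DEC-POMDPs with $|\mathcal D|\le T^c$.*

*Proof:* Choose a rational $\rho\in(\kappa-\delta,\kappa)$ and $\delta'>0$ with $(\kappa-\delta)/\rho<1-2\delta'$. Start from 3-SAT in the first case, and from the hard language for $\delta'$ in the second. Apply Lemmas 4.3, 4.4 and 4.1 in turn.

In time $2^{\mathrm{poly}(r)}$, we obtain a DEC-POMDP of horizon $T=\Theta(r)$ with $T\le r/\rho+O(\log r)$. Its optimal value is $(N\sigma+\lambda Z)/(N+1)$ on positive instances, and is smaller by at least $r^{-O(1)}$ on negative ones. For large $c$, accuracy $T^{-c}$ separates the two cases. In the second case, we also have $|\mathcal D|\le T^c$.

The supposed algorithm would decide the instance in time $\exp(2^{(1-2\delta')r})\,2^{\mathrm{poly}(r)}$. This is $2^{o(m)}$ in the first case, and at most $\exp(2^{(1-\delta')n})$ for large $n$ in the second. □

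In particular, under ETH, no 0-1 MILP that is built in time $2^{O(T)}\mathrm{poly}(|\mathcal D|)$ can reach this accuracy with $2^{(\kappa-2\delta)T}$ 0-1 variables, since their values could be enumerated.

## 5. DEC-POMDPs without Signalling

This section isolates the part of the exponent that comes from signalling. A DEC-POMDP is **passive** if $P_{\mathbf a}(\mathbf x)$ does not depend on $\mathbf a$. Actions may still affect states and rewards. Define

$$\kappa_0=\max_\mu\min\{I_1(\mu),I_2(\mu)\}.$$

**Theorem 5.1.** *For passive two-agent DEC-POMDPs with an independent and connected sensor, Theorems 3.1 and 4.1 hold with $\kappa_0$ in place of $\kappa$.*

*Proof:* In a passive problem, $\Psi(h)$ is the probability $\Psi(\mathbf o_1,\mathbf o_2)$ of the two observation sequences. Let $\bar q_i$ be its marginals, and let $q_i$ be universal. We use the Sampled MILP with the distributions $q_i'=(q_i+\bar q_i)/2$.

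Given $\mathbf x$ and $\mathbf o_2$, the sequence $\mathbf o_1$ has law $W_1^T(\cdot|\mathbf x)$. Hence

$$\mathbb E\left[\frac{\Psi(\mathbf o_1,\mathbf o_2)}{\bar q_2(\mathbf o_2)\,W_1^T(\mathbf o_1|\mathbf x)}\right]\le1.$$

Let $\mu$ be the type of $\mathbf x$. By Markov's inequality and the argument that gave (6), except with exponentially small probability,

$$\frac{\Psi}{q_1'q_2'}\le\frac{4\Psi}{q_1\bar q_2}\le4\cdot2^{\delta T/4}\,\frac{W_1^T(\mathbf o_1|\mathbf x)}{q_1(\mathbf o_1)}\le2^{(I_1(\mu)+\delta)T}.$$

By symmetry, the same bound holds with $I_2(\mu)$. So Lemma 3.1 holds with $\kappa_0$ for these distributions, and the upper bound follows.

For the lower bound, let $\mu$ attain $\kappa_0$ in Lemma 4.2, and take $\rho_0^*=\kappa_0$ and $\rho_1^*=\rho_2^*=0$. The signals of the referee then never depend on what it reads, so Lemma 4.1 produces a passive DEC-POMDP. □

## 6. Discussion

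We first evaluate the formulas on familiar sensors, and then address three questions about their scope.

### 6.1 Analysis of the Results

Table 2 covers three benchmarks used by Aras and Dutech (2010). Their sensors are independent and connected, and all have two observations per agent. Counting histories cannot tell them apart.

| Sensor | $\kappa$ | Base $2^\kappa$ | Base $2^{\kappa_0}$ without signalling |
|---|---|---|---|
| Broadcast channel | 1 | 2 | 1.70 |
| Tiger | 0.780 | 1.72 | 1.31 |
| Fire Fighting | 0.556 | 1.47 | 1.21 |

Table 2: **Exponents of three sensors**. Near-optimal planning takes worst-case time about $\exp(\text{base}^T)$. The lower bounds concern the class of all models with the sensor, not the benchmark itself.

If both agents see a bit with independent error probability $e$, then $\kappa=\min\{1,\ 2-2h_2(e)\}$. The exponent stays at its maximum until $h_2(e)=1/2$, that is $e\approx0.110$. It then falls to 0 as $e$ tends to $1/2$.

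### 6.2 Questions

**Q1: Why does the sum of the two informations appear?**

What makes planning hard is the information that the agents have about each other's observations. When actions affect the state, each agent's channel can carry the other's noise, and the two contributions add up. For identical and sufficiently noisy sensors, signalling thus doubles the exponent.

**Q2: Will the Sampled MILP speed up present solvers?**

We do not claim so, and we report no experiments. At the horizons solved exactly today, the factor $T^2/\varepsilon^2$ and the lower-order terms outweigh the saving. However, Lemma 3.2 holds for every $K$ and every sample, so smaller programs still return certified lower bounds.

**Q3: What remains open?**

Theorem 3.1 holds for all sensors, but we prove tightness only for two agents with an independent and connected sensor. Connectedness cannot simply be dropped: agents that both see the signal exactly face a POMDP, although $\kappa=\log|X|$. We do not determine the exponent for correlated noise, partly public signals, or three or more agents. It may also be smaller at constant accuracy, or when the action sets are smaller than the observation sets.

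## 7. Conclusion

We have determined, under ETH, the doubly exponential rate of near-optimal planning for every two-agent sensor that is independent and connected. A sequence-form MILP attains this rate by imposing integrality on about $2^{\kappa T}$ observation sequences and leaving the rest of the policy to linear programming. A coding argument shows that no algorithm can attain a smaller rate. DEC-POMDPs can thus be classified by a single number, computed from the observation function by concave maximization.

## Appendix A. Proof of Lemma 4.3

We use two published results.

**Theorem A.1.** (Dinur, 2007, building on Ben-Sasson & Sudan, 2008) *A 3-CNF formula with $m$ clauses can be mapped in polynomial time to a system of at most $m\,\mathrm{polylog}(m)$ binary constraints, over a fixed alphabet and of bounded degree. Satisfiable formulas give satisfiable systems. For the others, every assignment violates a constant fraction of the constraints.*

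**Theorem A.2.** (Ben-Sasson & Viola, 2014) *Let $L\in\mathrm{NTIME}(2^n)$. From an input of length $n$, one can compute in polynomial time a circuit $\Phi$ and maps $P_1,\dots,P_t:\{0,1\}^r\to\{0,1\}^r$, with $r=n+O(\log n)$. Each output bit of each $P_i$ is an input bit, its negation or a constant. If the input is in $L$, some $\Pi:\{0,1\}^r\to\{0,1\}$ satisfies $\Phi(\Pi(P_1w),\dots,\Pi(P_tw))=1$ for all $w$. Otherwise, every $\Pi$ satisfies this for at most half of the $w$.*

**Routing.** We use routing in the manner of Polishchuk and Spielman (1994). A *switch* is a permutation of the cube that can change only one fixed coordinate. Let $A=\tau_l\circ\dots\circ\tau_1$ be a product of switches. Given a table $F=F^{(l)}$, introduce tables $F^{(0)},\dots,F^{(l-1)}$ and require

$$F^{(s-1)}(w)=F^{(s)}(\tau_sw).$$

Each requirement is expressed by two rules, one for the points that $\tau_s$ moves and one for those it fixes. Then $F^{(0)}(w)=F(Aw)$ unless a rule is violated along the route of $w$. Since switches are bijections, each violation affects only one route.

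**Part (a).** Apply Theorem A.1 and discard unconstrained variables. Take disjoint copies of the system, if needed, to have at least $m$ variables. Place the variables on the smallest cube that can hold them.

Colour the constraints with $O(1)$ colours so that constraints sharing a variable have different colours. Each colour defines an involution $A$ of the cube. Every permutation of the cube is a product of $2r-1$ switches, computable in time $2^{O(r)}$ (Beneš, 1965). Route the assignment along each $A$, and add a rule with $v=0$ that checks the constraints of that colour. Distinct violated constraints cause distinct violated pairs. There are $O(r)$ rules, so negative instances have defect $\Omega(1/r)$.

**Part (b).** The maps $P_i$ of Theorem A.2 are affine over $\mathbb F_2$, but they need not be bijective. Let $K_i$ be the kernel of the linear part of $P_i$.

Suppose that $\dim K_i\le\dim K_j$. Then there is an affine bijection $A_{ij}$ with $P_jA_{ij}w=P_iw$ whenever $P_iw$ lies in the image of $P_j$. Indeed, let $E$ be the intersection of the two images. If $E$ is empty, take the identity. Otherwise, the two preimages of $E$ can be identified affinely with $E\times K_i$ and $E\times K_j$, so that $P_i$ and $P_j$ become the projections on $E$. Embed $K_i$ in $K_j$ and extend the resulting map to an affine bijection of the cube.

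Introduce Boolean tables $F_1,\dots,F_t$ and the following conditions on every $w$:

1. $\Phi(F_1(w),\dots,F_t(w))=1$.
2. $F_j(w)=F_j(w\oplus u)$, for each $j$ and each $u$ in a basis of $K_j$.
3. If $P_jA_{ij}w=P_iw$, then $F_i(w)=F_j(A_{ij}w)$, for each $i,j$ with $\dim K_i\le\dim K_j$.

On positive instances, the tables $F_i=\Pi\circ P_i$ satisfy all conditions.

Conversely, suppose that each condition fails on at most a fraction $\theta$ of the $w$. Define a random $\Pi$ as follows. For an address $y$ in some image, choose $j$ with $\dim K_j$ largest among those whose image contains $y$. Set $\Pi(y)=F_j(w')$ for a uniform $w'\in P_j^{-1}(y)$.

For $y=P_iw$, the point $w'$ is distributed as $A_{ij}w\oplus u$ with $u$ uniform in $K_j$. The point $A_{ij}w$ is uniform when $w$ is, and $u$ is a sum of at most $r$ basis vectors. A union bound over $j$ and conditions 2 and 3 therefore gives

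$$\Pr[F_i(w)\ne\Pi(P_iw)]\le t(r+1)\theta.$$

Some $\Pi$ is thus accepted with probability at least $1-\theta-t^2(r+1)\theta$. On negative instances, this forces $\theta\ge r^{-O(1)}$.

It remains to express the conditions by local rules. By Gaussian elimination, an affine bijection is a product of $O(r^2)$ switches of the forms $w\mapsto w\oplus e_j$ and $w\mapsto w\oplus w_ie_j$ with $i\ne j$. Routing along these switches uses only local rules.

Each condition then becomes a circuit of size $\mathrm{poly}(r)$ in the bits of $w$ and in table entries at $w$. For each gate, add a table that records its two inputs and its output. Local rules with $v=0$ check the gates, the wires and the final output. Give each condition its own auxiliary tables. Distinct failures of conditions then cause distinct violated pairs, so the defect is at least $r^{-O(1)}$. □

## References

Aaronson, S., Impagliazzo, R., & Moshkovitz, D. (2014). AM with multiple Merlins. In *Proc. CCC*. arXiv:1401.6848.

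Ahlswede, R., & Csiszár, I. (1998). Common randomness in information theory and cryptography, Part II: CR capacity. *IEEE Transactions on Information Theory, 44*(1).

Aras, R., & Dutech, A. (2010). An investigation into mathematical programming for finite horizon decentralized POMDPs. *Journal of Artificial Intelligence Research, 37*.

Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences, 58*(1).

Ben-Sasson, E., & Sudan, M. (2008). Short PCPs with polylog query complexity. *SIAM Journal on Computing, 38*(2).

Ben-Sasson, E., & Viola, E. (2014). Short PCPs with projection queries. In *Proc. ICALP*. ECCC TR14-017.

Beneš, V. E. (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press.

Bernstein, D., Givan, R., Immerman, N., & Zilberstein, S. (2002). The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research, 27*(4).

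Brier, G. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review, 78*(1).

Dibangoye, J., Amato, C., Buffet, O., & Charpillet, F. (2016). Optimally solving Dec-POMDPs as continuous-state MDPs. *Journal of Artificial Intelligence Research, 55*.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM, 54*(3).

Fotakis, D., Lampis, M., & Paschos, V. (2016). Sub-exponential approximation schemes for CSPs: From dense to almost sparse. In *Proc. STACS*. arXiv:1507.04391.

Gallager, R. (1968). *Information Theory and Reliable Communication*. Wiley.

Hansen, E., Bernstein, D., & Zilberstein, S. (2004). Dynamic programming for partially observable stochastic games. In *Proc. AAAI*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4).

Koller, D., Megiddo, N., & von Stengel, B. (1994). Fast algorithms for finding randomized strategies in game trees. In *Proc. STOC*.

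Koops, W., Jansen, N., Junges, S., & Simão, T. (2023). Recursive small-step multi-agent A* for Dec-POMDPs. In *Proc. IJCAI*.

Liu, X., & Zhang, K. (2023). Partially observable multi-agent RL with (quasi-)efficiency: The blessing of information sharing. In *Proc. ICML*.

Oliehoek, F., Spaan, M., & Vlassis, N. (2008). Optimal and approximate Q-value functions for decentralized POMDPs. *Journal of Artificial Intelligence Research, 32*.

Polishchuk, A., & Spielman, D. (1994). Nearly-linear size holographic proofs. In *Proc. STOC*.

Rabinovich, Z., Goldman, C., & Rosenschein, J. (2003). The complexity of multiagent systems: The price of silence. In *Proc. AAMAS*.

Tuncel, E. (2006). Slepian–Wolf coding over broadcast channels. *IEEE Transactions on Information Theory, 52*(4).

Venkatesan, S., & Anantharam, V. (1998). The common randomness capacity of a pair of independent discrete memoryless channels. *IEEE Transactions on Information Theory, 44*(1).

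Wyner, A. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory, 21*(2).
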